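# Backtesting Expected Shortfall from One Forecast per Day at a Random Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the Expected Shortfall (ES) can be backtested from one ES forecast per day if its probability level is drawn, independently of the loss, from an arbitrarily short interval. The tests use no Value at Risk forecast. They control size in finite samples for all loss dynamics with finite conditional means, whatever private information the bank has. For stationary ergodic data with integrable losses and continuous conditional distributions, one test detects every systematic understatement by a bank whose model is a scale model or is driven by public information. Under smoothness, density and moment conditions, a second test detects understatement of order $1/(h\sqrt T)$ by a scale model, where $h$ is the half-width of the interval and $T$ the sample size. This rate is optimal, whereas ES forecasts at finitely many fixed levels leave some understatement undetectable forever. For bounded losses and model-based reports, we extend validity and consistency to arbitrarily small coherent randomizations of every law-invariant coherent risk measure.

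## 1. Introduction

Market risk capital under the Basel rules is based on the Expected Shortfall (ES) at the level 2.5%. The ES is neither elicitable nor identifiable, because its level sets are not convex (Weber, 2006; Gneiting, 2011). It acquires both properties when paired with the Value at Risk (VaR), as shown by Fissler and Ziegel (2016). Most ES backtests therefore ask for VaR forecasts as well (McNeil and Frey, 2000; Nolde and Ziegel, 2017; Wang, Wang and Ziegel, 2022).

Bayer and Dimitriadis (2022) call for *strict* backtests, whose only inputs are ES forecasts and realized returns. Such a test needs no further reports, and its rejections can be attributed to the ES forecasts. Their Strict ESR backtest is a regression test in the style of Mincer and Zarnowitz (1969). Its null hypothesis is exact for pure scale processes. For other processes, correct forecasts can lead to an unknown pseudo-true parameter, and validity rests on an approximation.

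Related work meets the same obstacle. Acerbi and Szekely (2017) and Wang, Wang and Ziegel (2022) prove that the ES alone has no backtest function in their respective senses. Moldenhauer and Pitera (2019) use only ES forecasts, but calibrate their critical values on reference distributions. Larsson, Ramdas and Ruf (2025) describe e-variables for a bound on the ES. Wang and Yu (2026) obtain ES-only sequential tests for independent losses and specified time series models by confining the unreported VaR to a confidence set. To our knowledge, no existing strict backtest is both valid for all processes and consistent against every understatement in a Gaussian scale model.

This paper obtains both properties through one change in the reporting protocol. Each day, the regulator draws the level from an interval of half-width $h$ around 2.5%, and the bank reports its ES at that level. Any $h>0$ will do. For orientation, levels between 2% and 3% move the ES of a centered Gaussian loss by less than 4%. We call the resulting procedures *random-level* (RL) backtests and prove four results.

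First, the RL backtests control size at every sample size, also under continuous monitoring. This needs only finite conditional means and independence of the draw (Theorem 2.4).

Second, for stationary ergodic data with integrable, conditionally continuous losses, a single test detects every understatement that persists on average given the regulator's information. This holds if the bank uses a scale model, however private its volatility forecast, or any model driven by public information (Theorem 2.5). The scale assumption thus moves from the null hypothesis to the alternative.

Third, under regularity conditions, a regression-based version detects an understatement $\varepsilon$ by a scale model within order $(h\varepsilon)^{-2}$ days (Theorem 2.7). No valid test improves on this order. In contrast, if the bank reports the ES at any finite number of fixed levels, some understatement can never be detected (Theorem 3.1).

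Fourth, for bounded losses, every law-invariant coherent risk measure has an arbitrarily small coherent randomization with a valid strict backtest that detects all that can be detected among ergodic model-based forecasts (Theorem 4.1).

The method rests on two observations. The VaR is determined by the derivative of the ES in its level, and a derivative can be estimated without bias from one evaluation at a random point. This integration by parts is familiar from average derivative estimation (Stoker, 1986) and bandit optimization (Flaxman, Kalai and McMahan, 2005). It recovers only expressions that are linear in the VaR, which the joint identification function is not. However, that function is a maximum of linear expressions, and each of them gives a valid test. We turn these into sequential tests by betting, as in Wang, Wang and Ziegel (2022).

Section 2 introduces the tests and their guarantees. Section 3 gives the lower bounds, Section 4 treats other risk measures, and Section 5 concludes. All proofs are in Appendices A and B.

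## 2. Theory

### 2.1. Setup and Notation

Let $L_t$ be the loss, that is, the negative return, on day $t$. The filtration $(\mathcal F_t)$ contains everything known to the bank or the regulator, and $F_t$ is the distribution of $L_t$ given $\mathcal F_{t-1}$. The true VaR and ES at level $\tau$ are
$$
v_t(\tau)=F_t^{-1}(1-\tau),\qquad e_t(\tau)=\frac1\tau\int_0^\tau v_t(u)\,du .
$$
Thus $v_t=e_t+\tau e_t'$ almost everywhere. By Rockafellar and Uryasev (2002),
$$
e_t(\tau)=\min_{x\in\mathbb R}\Big\{x+\frac1\tau\int (y-x)^+\,dF_t(y)\Big\},\tag{2.1}
$$
and $x=v_t(\tau)$ attains the minimum.

Fix $0<\tau_0\le 1/4$ and $0<h\le\tau_0/2$. Let $I=[\tau_0-h,\tau_0+h]$, and write $\langle\phi\rangle=(2h)^{-1}\int_I\phi(\tau)\,d\tau$. On day $t$, the regulator draws a level $\tau_t$, the bank reports one number $R_t$, and the loss is realized. The regulator observes $O_t=(\tau_t,R_t,L_t,U_t)$, where $U_t$ is an optional vector of public variables. We write $\mathcal G_t=\sigma(O_s,s\le t)\subseteq\mathcal F_t$.

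**Assumption 2.1.**

(A1) Each $F_t$ has a finite mean almost surely.

(A2) The level $\tau_t$ is uniform on $I$ and independent of $(\mathcal F_{t-1},L_t)$.

The regulator can ensure (A2) by drawing the level after the positions have been fixed. The null hypothesis concerns only the submitted numbers:
$$
\mathbb H_0:\quad R_t=e_t(\tau_t)\ \text{ almost surely for all } t .
$$
A backtest is *strict* if it depends only on $(O_t)$. It is *valid* if it rejects with probability at most $\alpha$ for every process and filtration satisfying $\mathbb H_0$.

To discuss power, we describe what the bank would have reported at other levels.

**Definition 2.2.** A *reporting curve* is a nonincreasing, absolutely continuous function $\hat e$ on $I$. Its *implied VaR* is $\hat v=\hat e+\tau\hat e'$. The bank *uses reporting curves* if $R_t=\hat e_t(\tau_t)$ for $\mathcal F_{t-1}$-measurable reporting curves $\hat e_t$.

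The ES curve of any predictive distribution with finite mean is a reporting curve, and its implied VaR is the VaR of that distribution. The regulator sees one point of each curve and never sees $\hat v_t$.

### 2.2. The Random-Level Backtests

An *instrument* $\theta=(J,w,c,d)$ consists of

- a bounded interval $J=[j_1,j_2)$, which selects a range of reports;
- a Lipschitz weight $w:I\to[0,1]$ that vanishes at both ends of $I$;
- a Lipschitz function $c:I\to(0,\infty)$ and a number $d$.

The threshold $c(\tau)e+d$ is the regulator's guess at the VaR behind a report $e$. For a report $e$, a level $\tau$ and a loss $y$, put
$$
r=\frac{y-d}{c(\tau)},\qquad H=\mathbf 1\{y>c(\tau)e+d\}=\mathbf 1\{e<r\},\qquad \Lambda(e)=\int_{-\infty}^e\mathbf 1_J(u)\,du,
$$
and
$$
M=\Lambda(e\wedge r)-\tau\Lambda(e),\qquad N=-\mathbf 1_J(r)(1-H)\,\frac{r\,c'(\tau)}{c(\tau)}-\Lambda(e).
$$
Derivatives are set to zero where they do not exist. The test function is
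$$
V_\theta(e,\tau,y)=w(\tau)\mathbf 1_J(e)\frac{(y-e)H}{\tau}+w'(\tau)M+w(\tau)N.\tag{2.2}
$$
Its first term is an exceedance residual in the sense of McNeil and Frey (2000), computed at the guessed threshold. The other two terms correct for a wrong guess. For each instrument there is a constant $C$ such that $-C\le V_\theta\le C(1+y^+)$.

**Lemma 2.3 (Level Identity).** For every instrument, every reporting curve and every $y\in\mathbb R$,
$$
\big\langle V_\theta(\hat e(\tau),\tau,y)\big\rangle=\Big\langle w\,\mathbf 1_J(\hat e)\Big[\hat v-\hat e+\frac{(y-\hat v)\,\mathbf 1\{y>c\hat e+d\}}{\tau}\Big]\Big\rangle .\tag{2.3}
$$

The left side can be sampled from a single report. The bracket on the right is the joint identification function for the VaR and the ES, evaluated at the unreported $\hat v$, except that the regulator's threshold defines the hit. Since $(y-\hat v)H\le(y-\hat v)^+$, a poor threshold can only lower it.

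Define
$$
g_t(\tau,x)=\hat v_t(\tau)-\hat e_t(\tau)+\frac1\tau\int\big(y-\hat v_t(\tau)\big)\mathbf 1\{y>x\}\,dF_t(y).
$$
For a $\mathcal G_{t-1}$-measurable instrument, Lemma 2.3, Assumption 2.1 and Fubini's theorem give
$$
\mathbb E\big[V_\theta(R_t,\tau_t,L_t)\mid\mathcal F_{t-1}\big]=\big\langle w\,\mathbf 1_J(\hat e_t)\,g_t(\tau,c\hat e_t+d)\big\rangle.\tag{2.4}
$$

A *betting rule* chooses $\mathcal G_{t-1}$-measurable instruments $\theta_t$ and stakes $\lambda_t\ge0$ with $\lambda_tV_{\theta_t}\ge-1$. Its wealth is
$$
W_T=\prod_{t=1}^T\big(1+\lambda_tV_{\theta_t}(R_t,\tau_t,L_t)\big).
$$
An RL backtest rejects as soon as such a wealth process, or a convex combination of them, reaches $1/\alpha$. We use two specifications.

**The Omnibus RL Backtest.** Enumerate all triples $(\theta,A,\lambda)$ of the following form.

- The instrument has $c\equiv1$, rational $d$, rational endpoints of $J$, and a trapezoidal weight of height one with rational knots in $I$.
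- The set $A$ is a finite union of half-open rational boxes, possibly unbounded, in the space of the last $m$ observations, for some $m\ge0$.
- The stake $\lambda>0$ is rational and satisfies $\lambda V_\theta\ge-1/2$.

The $i$-th rule stakes $\lambda$ on those days $t>m$ with $(O_{t-m},\dots,O_{t-1})\in A$, and zero otherwise. The test uses $\sum_{i\ge1}2^{-i}W^{(i)}_t$.

**The Regression RL Backtest.** Fix a horizon $T$ and a constant $B\ge1$. Losses and reports may first be divided by a positive $\mathcal G_{t-1}$-measurable scale, such as the previous report. All quantities then refer to the rescaled data. Set
$$
J=[1/2,2),\qquad w(\tau)=\big(1-2|\tau-\tau_0|/h\big)^+,\qquad d=0,\qquad \lambda=\frac{h}{(14+4B^2)\sqrt T}.
$$
Since $\hat v/\hat e=1+\tau(\log\hat e)'$, the threshold can be learned by regressing log reports on levels. Let $K$ be an even, continuously differentiable density supported in $[-1,1]$, and let $b=\min(h/2,T^{-1/8})$. On the support $I'$ of $w$, estimate the slope by
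$$
m_t(\tau)=\frac{2h}{(t-1)b^2}\sum_{s=1}^{t-1}K'\Big(\frac{\tau-\tau_s}{b}\Big)\log R_s .
$$
Here $m_1=0$, and terms with $R_s\le0$ are set to zero. Let $c_t$ be the $L^2(I')$-projection of $1+\tau m_t(\tau)$ onto the $B$-Lipschitz functions with values in $[1/B,1]$, extended by constants to $I$. On day $t$, the test uses $(J,w,c_t,0)$ and the stake $\lambda$.

### 2.3. Validity and One-Sided Hypotheses

A regulator will not want to penalize prudent add-ons. We therefore also consider the larger hypothesis
$$
\mathbb H_0^+:\quad R_t=e_t(\tau_t)+a_t(\tau_t)\ \text{ almost surely for all }t,
$$
where $a_t$ is $\mathcal F_{t-1}$-measurable, $a_t(\tau)$ is nonincreasing and $\tau a_t(\tau)$ is nondecreasing. This covers nonnegative add-ons that do not depend on the level. It also covers multipliers of at least one when the VaR is nonnegative on $I$. It does not cover every conservative curve.

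**Theorem 2.4 (Finite-Sample Validity).** Under Assumption 2.1 and $\mathbb H_0^+$, the probability that an RL backtest ever rejects is at most $\alpha$.

No stationarity, mixing, density or scale condition is needed. The shape of $F_t$ may change every day with information that the regulator never sees.

### 2.4. Consistency

Let $\mathcal H_t=\sigma(\mathcal G_{t-1},\tau_t,R_t)$ be the regulator's information just before the loss. We say that the ES is *systematically understated* if, for some $t$,
$$
\mathbb P\big(\mathbb E[e_t(\tau_t)\mid\mathcal H_t]>R_t\big)>0 .
$$
For stationary processes, $\mathcal G_{t-1}$ includes the infinite past, although the test uses only days $1,2,\dots$

**Theorem 2.5 (Consistency).** Let Assumption 2.1 hold and let the bank use reporting curves. Suppose that $(O_t)_{t\in\mathbb Z}$ is stationary and ergodic, that $\mathbb E|L_t|<\infty$, and that each $F_t$ is continuous.

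(a) Suppose that for each $t$, some $\mathcal H_t$-measurable variable lies almost surely in the closed interval between $v_t(\tau_t)$ and $\hat v_t(\tau_t)$. If the ES is systematically understated, the Omnibus RL backtest rejects with probability one.

(b) Suppose instead that each $F_t$ has a density bounded by a constant $\bar f$. Then the test rejects with probability one unless, almost surely for every $t$,
$$
\mathbb E[e_t(\tau_t)\mid\mathcal H_t]-R_t\le\frac{\bar f}{2\tau_t}\operatorname{Var}\big(\hat v_t(\tau_t)\mid\mathcal H_t\big).
$$

The condition in (a) holds in each of the following cases, and the regulator need not know which one applies.

1. The bank uses $\hat e_t=\hat\sigma_tk_t$ with a positive $\mathcal G_{t-1}$-measurable curve $k_t$ and an arbitrary private volatility $\hat\sigma_t>0$. Then $\hat v_t(\tau_t)=R_t\{1+\tau_tk_t'(\tau_t)/k_t(\tau_t)\}$ is $\mathcal H_t$-measurable. The true process need not be a scale process.
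2. The bank's curve is a function of public information. Examples are Historical Simulation, AR-GARCH and score-driven models computed from past losses.
3. The true VaR curve is a function of public information. The bank may then choose its reporting curves in any way.

### 2.5. Finite-Sample Power

For the Regression RL backtest, we measure understatement by the weighted average
$$
\Delta_T=\frac1T\sum_{t=1}^T\big\langle w\,\mathbf 1_J(\hat e_t)\,(e_t-\hat e_t)\big\rangle .
$$

**Assumption 2.6.** The bank uses reporting curves, and the following hold for all $t\le T$.

(B1) The curve $\hat e_t$ is positive and $\mathbb E\sup_I(\log\hat e_t)^2\le B$.

(B2) Whenever $\hat e_t$ takes a value in $J$, the distribution $F_t$ has a density bounded by $B$, and $\int(y^+)^2dF_t(y)\le B$.

(B3) We have $\mathbb E\langle(\hat v_t/\hat e_t-c^*)^2\rangle\le\kappa$ for a fixed, twice continuously differentiable function $c^*:I\to[1/B,1]$ whose first two derivatives are bounded by $B$.

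The test does not use $c^*$ or $\kappa$. A scale model with a fixed smooth shape and positive VaR has $\kappa=0$.

**Theorem 2.7 (Power).** For $\alpha,\beta\in(0,1)$ there is a constant $C^*=C^*(\alpha,\beta,B,\tau_0,K)$ with the following property. Under Assumptions 2.1 and 2.6, for all $h$ and $T$, the Regression RL backtest satisfies
$$
\mathbb P\Big(\text{no rejection by day }T\ \text{ and }\ \Delta_T\ge C^*\Big\{\frac1{h\sqrt T}+\kappa\Big\}\Big)\le\beta .
$$

For a scale model and fixed $h$, this is the parametric rate, and it holds without stationarity or mixing. Departures from a scale model enter the power bound through their mean square $\kappa$. By Theorem 2.4, they never inflate the size.

## 3. Limits on Size and Power

We now show that the random level is needed and that the rate is optimal. Let
$$
L_t=\sigma_tz_t,\tag{3.1}
$$
where all $\log\sigma_t$ and $z_t$ are independent standard normal variables. The bank learns $\sigma_t$ in advance, and there are no public variables. The true ES is $\sigma_tk(\tau)$, where $k$ is the standard normal ES curve. In this section, validity refers to the stated way of choosing the levels.

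**Theorem 3.1 (Lower Bounds).** Consider model (3.1).

(a) There are $\varepsilon_0\in(0,1/2]$ and $C$, depending only on $\tau_0$, such that the following holds for $0\le h\le\tau_0/2$ and $0<\varepsilon\le\varepsilon_0$. Let the regulator choose $\tau_t\in I$ by any rule based on past observations and independent random numbers. If the bank reports $R_t=(1-\varepsilon)\sigma_tk(\tau_t)$, every valid strict backtest rejects by day $T$ with probability at most
$$
\alpha+Ch\varepsilon\sqrt T .
$$

(b) Suppose that the bank reports its ES every day at all of the fixed levels $0<u_1<\dots<u_n<1$. There is a distribution whose ES curve $\bar k$ satisfies $\bar k(u_j)<k(u_j)$ for all $j$, such that every valid backtest rejects the reports $\sigma_t\bar k(u_j)$ with probability at most $\alpha$, whatever the sample size.

Part (b) is a form of the known obstruction from nonconvex level sets. It implies that a fixed-level test that is consistent against scale models, as the Strict ESR backtest is designed to be, rejects some correct forecasts with probability tending to one. Part (a) shows how quickly this obstruction disappears as the level varies.

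Both parts remain true if the bank also submits its VaR or its whole predictive distribution, provided that the test must be valid whenever the ES reports are correct. Under the alternatives above, these extra reports are functions of the levels and the ES reports. A bank with correct ES reports can submit the same functions.

**Corollary 3.2 (Optimal Sample Size).** Let $\alpha+\beta<1$, $h>0$ and $0<\varepsilon\le\varepsilon_0$. Against the bank in Theorem 3.1(a), the smallest sample size at which a valid strict backtest has power $1-\beta$ is of exact order $(h\varepsilon)^{-2}$. The constants depend only on $\alpha,\beta$ and $\tau_0$, and the Regression RL backtest attains this order.

In particular, the interval may shrink with the sample size. A fixed understatement $\varepsilon\le\varepsilon_0$ in this model can be detected with power tending to one if and only if $h\sqrt T\to\infty$.

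## 4. Application to Other Risk Measures

Expectiles are the only elicitable law-invariant coherent risk measures (Ziegel, 2016). A richer randomization makes every law-invariant risk measure strictly backtestable on bounded losses. It also removes the restriction on private information in Theorem 2.5(a), although it gives no rate.

Let the losses lie in $[0,1]$, let $\mathcal P$ be the set of distributions on $[0,1]$, and let $\rho:\mathcal P\to[0,1]$ be measurable. Enumerate the rationals in $(0,1)$ as $u_1,u_2,\dots$, and fix $h\in(0,1]$. Draw $n\ge1$ with probability $2^{-n}$, and then draw $p$ uniformly from $[0,h/n]^n$. For $\omega=(n,p)$, define
$$
\rho_\omega=\Big(1-\sum_{i=1}^np_i\Big)\rho+\sum_{i=1}^np_i\operatorname{ES}_{u_i}.
$$
Then $|\rho_\omega-\rho|\le h$, and $\rho_\omega$ is coherent whenever $\rho$ is. Each day, $\omega_t$ is drawn independently of $(\mathcal F_{t-1},L_t)$ and replaces $\tau_t$ in $O_t$. The bank reports one number $R_t\in[0,1]$, which is correct if $R_t=\rho_{\omega_t}(F_t)$.

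**Theorem 4.1 (General Risk Measures).** In this setting there is a strict backtest with the following properties.

(a) It rejects correct reports with probability at most $\alpha$.

(b) Let $R_t=\rho_{\omega_t}(\hat F_t)$ for $\mathcal F_{t-1}$-measurable $\hat F_t\in\mathcal P$, and let $(O_t)_{t\in\mathbb Z}$ be stationary and ergodic. Then the test rejects with probability one unless, for every $t$, $\hat F_t$ is the distribution of $L_t$ given $(\hat F_t,\mathcal G_{t-1})$. In that exceptional case, no valid strict backtest rejects with probability above $\alpha$.

## 5. Conclusion

The obstacle to strict ES backtesting depends on holding the level fixed. Finitely many fixed levels leave some understatement undetectable even in a Gaussian scale model. One forecast at a random level gives tests that are valid without assumptions on the dynamics and, under the stated conditions, detect understatement by scale models at the optimal rate.

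These results require a change in the reporting protocol, so they do not apply to existing fixed-level records. The power guarantees also require the bank to use reporting curves or, in Section 4, a predictive distribution fixed before the draw. When the implied VaR varies with private information beyond the report itself, Theorem 2.5(b) leaves a variance term. We have not determined how much of it is unavoidable when only the level is randomized. We have also not optimized the constants or studied the tests by simulation.

## Appendix A. Proofs

The letter $C$ denotes constants that may change from line to line.

**Proof of Lemma 2.3.** Fix $y$ and evaluate $H,M,N$ at $e=\hat e(\tau)$. The functions $\hat e$ and $r$ are absolutely continuous in $\tau$, with $r'=-rc'/c$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere,
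$$
(\hat e\wedge r)'=H\hat e'+(1-H)r',\qquad(\Lambda\circ f)'=\mathbf 1_J(f)f'
$$
for every absolutely continuous $f$. It follows that $M$ is absolutely continuous and
$$
M'=\mathbf 1_J(\hat e)(H-\tau)\hat e'+N .
$$
Since $w$ vanishes at the ends of $I$, we have $\langle w'M+wM'\rangle=0$. Therefore
$$
\langle w'M+wN\rangle=-\big\langle w\,\mathbf 1_J(\hat e)(H-\tau)\hat e'\big\rangle .
$$
Insert this into (2.2) and use $\hat e'=(\hat v-\hat e)/\tau$. The claim follows from
$$
\frac{(y-\hat e)H}{\tau}-\frac{(H-\tau)(\hat v-\hat e)}{\tau}=\hat v-\hat e+\frac{(y-\hat v)H}{\tau}.\qquad\square
$$

**Proof of Theorem 2.4.** For $\tau<\tau'$, the two monotonicity conditions give
$$
0\le a_t(\tau)-a_t(\tau')\le a_t(\tau)(1-\tau/\tau').
$$
So $a_t$ is Lipschitz, and $\hat e_t=e_t+a_t$ is a reporting curve. Almost everywhere,
$$
\hat v_t=v_t+(\tau a_t)'\ge v_t,\qquad\hat e_t-\hat v_t=e_t-v_t-\tau a_t'\ge e_t-v_t .
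$$
For every $x$, we have $(y-\hat v_t)\mathbf 1\{y>x\}\le(y-v_t)^+$. Thus (2.1) gives
$$
g_t(\tau,x)\le\hat v_t-\hat e_t+e_t-v_t\le0 .
$$
By (2.4), each wealth process is a nonnegative supermartingale starting at one, and so is each convex combination. The inequality of Ville (1939) bounds the probability of ever reaching $1/\alpha$ by $\alpha$. Rescaling by a positive $\mathcal G_{t-1}$-measurable variable preserves Assumption 2.1 and $\mathbb H_0^+$.

It remains to check the stake of the Regression RL backtest. The first term of (2.2) is at least $-4/\tau_0\ge-2/h$. Also $|w'M|\le3/h$ and $|N|\le2B^2+2$. Hence $V_{\theta_t}\ge-(7+2B^2)/h$ and $\lambda V_{\theta_t}\ge-1/2$. $\square$

**Proof of Theorem 2.5.** Suppose that the test rejects with probability less than one. Fix $t$ and write $g(x)=g_t(\tau_t,x)$. We show that
$$
\mathbb E[g(X)\mid\mathcal H_t]\le0\quad\text{for every real }\mathcal H_t\text{-measurable }X.\tag{A.1}
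$$

*Step 1: integrability.* Let $J_0$ be a bounded half-open rational interval. Since $\hat e_t$ is monotone,
$$
\big\langle\mathbf 1_{J_0}(\hat e_t)\,|\hat e_t-\hat v_t|\big\rangle\le\big\langle\mathbf 1_{J_0}(\hat e_t)\,|\hat e_t'|\big\rangle\le\frac{|J_0|}{2h}.
$$
Together with $\mathbb E|L_t|<\infty$, this shows that $\hat v_t(\tau_t)$ and $\sup_x|g(x)|$ are integrable on $\{R_t\in J_0\}$. These events belong to $\mathcal H_t$ and exhaust the space. Conditional expectations are understood on each of them.

*Step 2: the countable family.* Let $(\theta,A)$ occur in the Omnibus test, and let $A_t$ be the event that the observations preceding day $t$ lie in $A$. Lemma B.1, (2.4) and (A2) give
$$
\mathbb E\big[\mathbf 1_{A_t}\,w(\tau_t)\,\mathbf 1_J(R_t)\,g(R_t+d)\big]\le0 .
$$
Trapezoids converge boundedly and almost everywhere to indicators of intervals. So for each rational $d$, the finite signed measure
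$$
S\mapsto\mathbb E\big[\mathbf 1_S\mathbf 1_{J_0}(R_t)\,g(R_t+d)\big]
$$
is nonpositive on an algebra that generates $\mathcal H_t$. By the monotone class theorem, it is nonpositive on $\mathcal H_t$.

*Step 3: general thresholds.* Put $d_n=\lfloor n(X-R_t)\rfloor/n$. Splitting according to the countably many values of $d_n$ gives (A.1) for $R_t+d_n$. Since $F_t$ is continuous, so is $g$. Dominated convergence now gives (A.1) for $X$.

For (a), let $X$ lie between $v_t(\tau_t)$ and $\hat v_t(\tau_t)$. Lemma B.2(a) gives $g(X)\ge e_t(\tau_t)-R_t$, so (A.1) rules out systematic understatement. For (b), take $X=\mathbb E[\hat v_t(\tau_t)\mid\mathcal H_t]$ and apply Lemma B.2(b). $\square$

**Proof of Theorem 2.7.** Write $V_t=V_{\theta_t}(R_t,\tau_t,L_t)$ and $D_t=\langle w\,(c_t-\hat v_t/\hat e_t)^2\rangle$. By (2.4), (B2) and Lemma B.2(b),
$$
\mathbb E[V_t\mid\mathcal F_{t-1}]\ge\big\langle w\,\mathbf 1_J(\hat e_t)(e_t-\hat e_t)\big\rangle-CD_t .
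$$
We have $\lambda V_t\ge-1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Thus $\log W_T\ge\lambda(T\Delta_T-Z)$, where
$$
Z=C\sum_{t=1}^TD_t+\Big|\sum_{t=1}^T\big(V_t-\mathbb E[V_t\mid\mathcal F_{t-1}]\big)\Big|+\lambda\sum_{t=1}^TV_t^2 .
$$

Since $|V_t|\le C/h+C\mathbf 1_J(R_t)L_t^+$, condition (B2) gives $\mathbb EV_t^2\le C/h^2$. By orthogonality of martingale differences and the choice of $\lambda$, the last two terms of $Z$ have expectation at most $C\sqrt T/h$. Lemma B.3 and (B3) bound the first term. Altogether,
$$
\mathbb EZ\le C_1\big(\sqrt T/h+T\kappa\big)
$$
with $C_1=C_1(B,\tau_0,K)$.

By Markov's inequality, $Z\le(C_1/\beta)(\sqrt T/h+T\kappa)$ with probability at least $1-\beta$. Set
$$
C^*=C_1/\beta+(14+4B^2)\log(1/\alpha).
$$
On that event, $\Delta_T\ge C^*\{1/(h\sqrt T)+\kappa\}$ implies $\log W_T\ge\log(1/\alpha)$. $\square$

**Proof of Theorem 3.1.** Let $\varphi$ be the standard normal density and $q(\tau)$ its upper $\tau$-quantile. We write $\varphi$ as an equal mixture of two densities that have the same ES at the prescribed levels.

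*Step 1: the mixture.* Fix levels $u_1<\dots<u_n$, and put $q_j=q(u_j)$ and $q_0=\infty$. Choose a smooth, compactly supported function $s_0$ with $\int s_0=0$ such that $S_0(x)=\int_x^\infty s_0$ is nonzero at every $q_j$, $j\ge1$. For small $|\eta|$, the function $\varphi+\eta s_0$ is a positive density. Let $q_\eta(\tau)$ be its upper quantile, and let $G_\eta(\tau)$ be $\tau$ times its ES.

By the implicit function theorem, both are smooth in $(\eta,\tau)$. From (2.1),
$$
\partial_\eta G_\eta(\tau)=\int_{q_\eta(\tau)}^\infty S_0(x)\,dx,\qquad\partial_\eta^2G_\eta(\tau)\big|_{\eta=0}=-\frac{S_0(q(\tau))^2}{\varphi(q(\tau))}.
$$
Hence $\bar G_\eta=(G_\eta+G_{-\eta})/2$ satisfies
$$
\bar G_\eta(u_j)=G_0(u_j)-\gamma_j\eta^2+O(\eta^4),\qquad\gamma_j>0.\tag{A.2}
$$

For $1\le i\le n$, choose a smooth function $s_i$ with compact support in $(q_i,q_{i-1})$, such that $\int s_i=0$ and $\int ys_i(y)\,dy=1$. For small $\eta$, adding a small multiple $\zeta_is_i$ to the density leaves the quantiles at $u_1,\dots,u_n$ unchanged. It adds $\zeta_i$ to $G_\eta(u_j)$ if $j\ge i$, and nothing otherwise. Define smooth odd functions $\zeta_i(\eta)$ by
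$$
\sum_{i\le j}\zeta_i(\eta)=\tfrac12\big(G_{-\eta}(u_j)-G_\eta(u_j)\big),\qquad j=1,\dots,n,
$$
and put $f^\eta=\varphi+\eta s_0+\sum_i\zeta_i(\eta)s_i$. For small $\eta$, the functions $f^{\pm\eta}$ are densities with average $\varphi$. Both have ES equal to $\bar G_\eta(u_j)/u_j$ at each $u_j$.

Define a null process $\mathbb Q$ as follows. The bank learns $\sigma_t$ and an independent fair sign $\xi_t$. Given these, $z_t$ has density $f^{\xi_t\eta}$, the loss is $\sigma_tz_t$, and the bank reports its true ES. The triples $(\sigma_t,\xi_t,z_t)$ are independent across days.

*Step 2: part (b).* Fix a small $\eta>0$, and let $\bar k$ be the average of the ES curves of $f^{\eta}$ and $f^{-\eta}$. This is the ES curve of the distribution obtained by averaging their quantile functions. By (A.2), $\bar k(u_j)<k(u_j)$ for all $j$.

Under $\mathbb Q$, the reports equal $\sigma_t\bar k(u_j)$ for both signs, and $z_t$ is standard normal and independent of $\sigma_t$. The observations therefore have the same distribution as under the alternative. This proves (b).

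*Step 3: nearby levels.* For (a), take $n=1$ and $u_1=\tau_0$, and let $s_1$ be supported to the right of $q(\tau_0/2)+1$. On $[\tau_0/2,3\tau_0/2]$, the ES of $f^\eta$ is then $\{G_\eta(\tau)+\zeta_1(\eta)\}/\tau$.

Define the even function $\varepsilon(\eta)$ by $\bar G_\eta(\tau_0)=(1-\varepsilon(\eta))G_0(\tau_0)$. By (A.2) and continuity, each small $\varepsilon>0$ equals $\varepsilon(\eta)$ for some $\eta>0$ with $\eta^2\le C\varepsilon$. The smooth function
$$
\delta(\eta,\tau)=\log\frac{G_\eta(\tau)+\zeta_1(\eta)}{(1-\varepsilon(\eta))\,G_0(\tau)}
$$
vanishes when $\eta=0$ and when $\tau=\tau_0$. It is therefore $\eta(\tau-\tau_0)$ times a smooth function. For $\tau\in I$ and $\delta_\pm=\delta(\pm\eta,\tau)$, we obtain
$$
|\delta_\pm|\le Ch\eta,\qquad|\delta_++\delta_-|\le Ch\eta^2.\tag{A.3}
$$

*Step 4: the divergence.* Given the level $\tau$, transform one day's report and loss bijectively into
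$$
u=\log\frac{R}{(1-\varepsilon)k(\tau)},\qquad z=L\exp(-u).
$$
Under the alternative $\mathbb P$, this pair has density $\pi=\varphi\otimes\varphi$. Define
$$
\mathcal T_\delta\psi(u,z)=\exp(\delta)\,\psi\big(u-\delta,\,z\exp(\delta)\big),\qquad\chi=\varphi\otimes\big(\eta s_0+\zeta_1(\eta)s_1\big).
$$
Under $\mathbb Q$, the pair has density
$$
\pi_\tau=\tfrac12(\mathcal T_{\delta_+}+\mathcal T_{\delta_-})\pi+\tfrac12(\mathcal T_{\delta_+}-\mathcal T_{\delta_-})\chi .
$$

Let $\|\psi\|^2=\int\psi^2/\pi$. For $\psi\in\{\pi,\varphi\otimes s_0,\varphi\otimes s_1\}$ and $|\delta|\le0.1$, the first two $\delta$-derivatives of $\mathcal T_\delta\psi$ are bounded by $C\exp\{-(u^2+z^2)/3\}$, which has finite norm. Taylor's theorem, $\zeta_1(\eta)=O(\eta)$ and (A.3) give
$$
\|\pi_\tau-\pi\|\le C\big(|\delta_++\delta_-|+\delta_+^2+\delta_-^2+\eta|\delta_+-\delta_-|\big)\le Ch\varepsilon .\tag{A.4}
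$$

The Kullback–Leibler divergence of $\pi_\tau$ from $\pi$ is at most $\|\pi_\tau-\pi\|^2$. The rule for choosing levels is the same under both processes, so the chain rule bounds the divergence over $T$ days by $CTh^2\varepsilon^2$. Pinsker's inequality bounds the total variation distance by $Ch\varepsilon\sqrt T$. A valid test rejects under $\mathbb Q$ with probability at most $\alpha$, which proves (a). $\square$

**Proof of Corollary 3.2.** The lower bound follows from Theorem 3.1(a).

For the upper bound, apply the Regression RL backtest without rescaling. Assumption 2.6 holds with $c^*=q/k$, $\kappa=0$ and $B$ depending only on $\tau_0$. For (B2), note that a curve which meets $J$ confines $\sigma_t$ to a fixed compact subset of $(0,\infty)$.

The summands of $\Delta_T$ are independent and identically distributed. They lie in $[0,C\varepsilon]$ and have mean at least $c_0\varepsilon$, where $c_0>0$ depends only on $\tau_0$. Chebyshev's inequality gives $\mathbb P(\Delta_T<c_0\varepsilon/2)\le C/T$. Theorem 2.7, applied with $\beta/2$, then gives power at least $1-\beta$ once $T\ge C(h\varepsilon)^{-2}$.

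Since the test does not depend on $\beta$, its power tends to one when $\varepsilon$ is fixed and $h\sqrt T\to\infty$. Conversely, iterating (A.4) bounds the second moment of $d\mathbb Q/d\mathbb P$ over $T$ days by $\exp(CTh^2\varepsilon^2)$. The Cauchy–Schwarz inequality gives, for every valid test,
$$
\mathbb P(\text{no rejection})\ge(1-\alpha)^2\exp(-CTh^2\varepsilon^2).
$$
This proves the statement following the corollary. $\square$

**Proof of Theorem 4.1.**

*Step 1: polynomials can be sampled from one report.* This is the moment form of the device of Cramér and Wold (1936). Fix $n$ and $m$, and write $X_i=\operatorname{ES}_{u_i}(F)-\rho(F)$, so that $\rho_\omega(F)=\rho(F)+\sum_ip_iX_i$.

The monomials $p^\nu$ with multi-indices $|\nu|\le m$ are linearly independent on $[0,h/n]^n$. So there are polynomials $Q_\nu$ with $\mathbb E[Q_\nu(p)p^{\nu'}]=\mathbf 1\{\nu=\nu'\}$ for $|\nu|,|\nu'|\le m$, where $p$ is uniform on that cube. Then $\mathbb E[Q_\nu(p)\rho_\omega(F)^m]$ is a fixed positive multiple of $\rho(F)^{m-|\nu|}X^\nu$.

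Multiply by $2^n$ times the indicator that dimension $n$ was drawn, and take linear combinations. For each polynomial $P$ in finitely many $\operatorname{ES}_{u_i}$, this gives a bounded function $\psi_P$ with
$$
\mathbb E_\omega\big[\psi_P(\rho_\omega(F),\omega)\big]=P(F)\qquad\text{for all }F\in\mathcal P .
$$

*Step 2: the test.* The functions $\operatorname{ES}_{u_i}$ are continuous on the weakly compact set $\mathcal P$ and separate its points. By the Stone–Weierstrass theorem, their polynomials are dense in $C(\mathcal P)$.

Let $a$ and $\phi$ range over countable dense subsets of $C(\mathcal P)$ and $C[0,1]$, and set
$$
\Gamma(F,y)=a(F)\Big(\phi(y)-\int\phi\,dF\Big).
$$
For each rational $\delta>0$, choose polynomials with $|P_1(F)\phi(y)-P_2(F)-\Gamma(F,y)|\le\delta$ for all $(F,y)$. Define
$$
V(e,\omega,y)=\psi_{P_1}(e,\omega)\phi(y)-\psi_{P_2}(e,\omega)-\delta .
$$
Then
$$
\Gamma(F,y)-2\delta\le\mathbb E_\omega V(\rho_\omega(F),\omega,y)\le\Gamma(F,y).\tag{A.5}
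$$
Use these bounded functions in the Omnibus construction, with the sets $A$ taken from countable algebras that generate the Borel sets of the last $m$ observations. Since $\int\Gamma(F,y)\,dF(y)=0$, all wealth processes are nonnegative supermartingales under correct reports. Ville's inequality gives (a).

*Step 3: consistency.* Suppose that the test rejects with probability less than one. Lemma B.1 and (A.5) give $\mathbb E[\mathbf 1_{A_t}\Gamma(\hat F_t,L_t)]\le2\delta$ for every member of the family. Let $\delta\to0$, and use density to pass to all continuous $a$ and $\phi$. Replacing $a$ by $-a$ then gives
$$
\mathbb E\Big[\mathbf 1_{A_t}\,a(\hat F_t)\Big(\phi(L_t)-\int\phi\,d\hat F_t\Big)\Big]=0 .
$$
By the monotone class theorem, $\hat F_t$ is the distribution of $L_t$ given $(\hat F_t,\mathcal G_{t-1})$.

*Step 4: the exceptional case.* By the tower property, $\hat F_t$ is then also the distribution of $L_t$ given $(\hat F_t,O_1,\dots,O_{t-1})$. Build a new process day by day.

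1. Draw $\hat F_t$ from its original conditional distribution given $O_1,\dots,O_{t-1}$, and reveal it to the bank.
2. Draw $L_t$ from $\hat F_t$, draw $\omega_t$ independently, and set $R_t=\rho_{\omega_t}(\hat F_t)$.
3. Draw $U_t$ from its original conditional distribution given the other observations so far.

These reports are correct. By induction, the observations have their original distribution. No valid strict backtest can therefore reject with probability above $\alpha$. $\square$

## Appendix B. Technical Proofs

**Lemma B.1.** Let $(O_t)$ be stationary and ergodic, and suppose that a test of the Omnibus form rejects with probability less than one. Let $V$ be one of its test functions and $A$ one of its sets. If $X_t=\mathbf 1_{A_t}V(O_t)$ is integrable, then $\mathbb EX_t\le0$.

**Proof.** The variable $X_t$ is bounded below, and $|\log(1+\lambda X_t)|\le2\lambda|X_t|$ when $\lambda X_t\ge-1/2$. By dominated convergence, $\lambda^{-1}\mathbb E\log(1+\lambda X_t)\to\mathbb EX_t$ as $\lambda\downarrow0$. If $\mathbb EX_t>0$, some rule in the enumeration therefore has positive expected log growth. By the ergodic theorem, its wealth tends to infinity almost surely. The test then rejects almost surely, which is a contradiction. $\square$

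**Lemma B.2.** Fix a level $\tau$ and suppress it from the curves.

(a) If $F_t$ is continuous and $x$ lies between $v_t$ and $\hat v_t$, then $g_t(\tau,x)\ge e_t-\hat e_t$.

(b) If $F_t$ has a density bounded by $\bar f$, then for every $x$,
$$
g_t(\tau,x)\ge e_t-\hat e_t-\frac{\bar f}{2\tau}(x-\hat v_t)^2 .
$$

**Proof.** The function $g_t(\tau,\cdot)$ is nondecreasing up to $\hat v_t$ and nonincreasing afterwards. For continuous $F_t$, the event $\{L_t>v_t\}$ has conditional probability $\tau$, so $g_t(\tau,v_t)=e_t-\hat e_t$. This gives (a).

For (b), formula (2.1) gives $g_t(\tau,\hat v_t)\ge e_t-\hat e_t$. The difference $g_t(\tau,\hat v_t)-g_t(\tau,x)$ is the integral of $|y-\hat v_t|/\tau$ with respect to $F_t$ over the interval between $x$ and $\hat v_t$. This is at most $\bar f(x-\hat v_t)^2/(2\tau)$. $\square$

**Lemma B.3.** Under Assumptions 2.1 and 2.6,
$$
\sum_{t=1}^T\mathbb E\big\langle\mathbf 1_{I'}(c_t-c^*)^2\big\rangle\le C\big(\sqrt T/h+T\kappa\big),
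$$
where $C$ depends only on $B,\tau_0$ and $K$.

**Proof.** Each summand is at most one, so we may assume $h\sqrt T\ge1$. Put $\mu=(c^*-1)/\tau$. By (B3), $(\log\hat e_s)'=\mu+\delta_s$ with $\mathbb E\langle\delta_s^2\rangle\le C\kappa$. For $\tau\in I'$, let
$$
Y_s(\tau)=\frac{2h}{b^2}K'\Big(\frac{\tau-\tau_s}{b}\Big)\log R_s,\qquad K_b=b^{-1}K(\cdot/b).
$$
The kernel window lies in $I$ because $b\le h/2$. Integration by parts, (A2) and (B1) give
$$
\mathbb E[Y_s(\tau)\mid\mathcal F_{s-1}]=\big(K_b*(\mu+\delta_s)\big)(\tau),\qquad\mathbb EY_s(\tau)^2\le Ch/b^3 .
$$
Since $K$ is even and $\mu''$ is bounded, $|K_b*\mu-\mu|\le Cb^2$ on $I'$. Moreover, $\|K_b*\delta_s\|_{L^2(I')}\le\|\delta_s\|_{L^2(I)}$. By orthogonality of martingale differences and Jensen's inequality, for $t\ge2$,
$$
\mathbb E\big\langle\mathbf 1_{I'}(m_t-\mu)^2\big\rangle\le C\Big(b^4+\kappa+\frac{h}{(t-1)b^3}\Big).
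$$
The projection defining $c_t$ is onto a closed convex set that contains $c^*$, so it does not increase the distance to $c^*$. The same bound thus holds for $c_t-c^*$.

Using $\min(1,x)\le x^{4/5}$, the sum in the lemma is at most
$$
1+C\big(Tb^4+T\kappa+(h/b^3)^{4/5}\,T^{1/5}\big).
$$
We have $Tb^4\le\sqrt T$ and $h/b^3\le8h^{-2}+T^{3/8}$. The last term is therefore at most $CT(h^2T)^{-4/5}+C\sqrt T$. Since $h^2T\ge1$, this is at most $C\sqrt T/h$. $\square$
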